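# A Single-Loop Proof of Goldberg's Bound for Concurrent Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg showed that an $\epsilon$-optimal concurrent flow can be found with an expected $O(k(\epsilon^{-2}\log\frac n\epsilon+\log k\log n))$ minimum-cost flow computations, where $n$ is the number of nodes, $k$ is the number of commodities, and $0<\epsilon\le1$. We derive this bound from one invariant of a single deterministic loop, which needs only $O(k\epsilon^{-2}\log n)$ computations. We also give a short, separate proof for Goldberg's own randomized algorithm, with its termination test run at random times. Arithmetic and minimum-cost flows are assumed to be exact.

## 1 Introduction

In the *concurrent flow* problem, $k$ commodities must be shipped through a network with $n$ nodes and $m$ arcs. The aim is to minimize the congestion, which is the largest ratio of flow to capacity on an arc. We want a congestion within a factor of $1+\epsilon$ of the optimum $\lambda^*$, and we measure work in single-commodity minimum-cost flow computations.

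Building on Shahrokhi and Matula [9], Leighton et al. [6] solved the problem by repeatedly rerouting commodities under exponential arc lengths. Goldberg [3, Theorem 6.6] showed that choosing the commodity uniformly at random, and scaling $\epsilon$, gives an expected

$$O\!\left(k\left(\epsilon^{-2}\log\tfrac n\epsilon+\log k\log n\right)\right) \tag{1}$$

computations. Grigoriadis and Khachiyan [4] analyzed a similar strategy for convex programs. Radzik [8] obtained $O(k(\epsilon^{-2}+\log k)\log n)$ deterministically, by visiting the commodities in cyclic order.

The simplest earlier proof of (1) that we know is that of Garg and Könemann [2]. Like Young [10], they accumulate flow instead of rerouting it. Their central estimate is short, but it is useful only when $\lambda^*$ is known to within a constant factor. To reach (1) they add a stopping rule, a bound on the number of phases, a procedure that doubles the demands, and a coarse run before the accurate one. Later work also treats the unknown optimum separately. For resource sharing, with a different subroutine, Blankenburg [1] uses a preliminary stage that raises a guess without restarting the prices. Kolmogorov [5] analyzes random and cyclic orders for a more general feasibility problem, and optimizes by binary search.

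We remove this outer layer. Our algorithm *uses the total volume of the length function as its estimate of $\lambda^*$*, and shrinks all lengths slightly after each round. The central estimate of [2] then shows that the volume never gets much above $\lambda^*$. This one invariant bounds both the capacities given to the subroutine and the congestion of the output. There is no search, scaling, restart, termination test, or dual program. The resulting bound, $O(k\epsilon^{-2}\log n)$ in the worst case, implies (1).

The multiplicative update and the comparison with end-of-round lengths come from [2, 10], and the initial estimate of $\lambda^*$ comes from [3, 6]. Our contribution is the rule tying the capacities to the shrinking volume, together with its invariant. We have not seen this rule elsewhere.

Section 2 fixes notation, Section 3 states the algorithm, and Section 4 analyzes it. These sections form a complete proof of (1). Goldberg's theorem can also be read as a statement about his particular procedure, and Section 5 proves it in that form, independently of Sections 3 and 4. Section 6 contains remarks.

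## 2 Definitions and Notation

Let $G=(V,E)$ be a directed graph without parallel arcs, with positive capacities $u$. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ reachable from $s_i$, and a demand $d_i>0$. An *$i$-flow* is a nonnegative function on $E$ that ships $d_i$ units from $s_i$ to $t_i$ and is conserved at the other nodes. The $i$-flows form a convex set.

A *multicommodity flow* consists of an $i$-flow $f_i$ for each $i$. We write $f=\sum_i f_i$, and define the *congestion* $\lambda(f)=\max_{a\in E} f(a)/u(a)$. Fix a multicommodity flow $f^*$ of minimum congestion $\lambda^*$. A flow $f$ is *$\epsilon$-optimal* if $\lambda(f)\le(1+\epsilon)\lambda^*$. Throughout, $0<\epsilon\le1$.

Let $v_i$ be the maximum flow value from $s_i$ to $t_i$ under capacities $u$, and let $\mu=\max_i d_i/v_i$. Finding $\mu$ takes $k$ maximum flow computations, each a special case of minimum-cost flow. Every $i$-flow has congestion at least $d_i/v_i$, and a scaled maximum flow attains this value. Adding up the scaled flows gives congestion at most $k\mu$, so

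$$\mu\le\lambda^*\le k\mu. \tag{2}$$

Write $x\circ y=\sum_a x(a)y(a)$. The *volume* of a positive length function $\ell$ on $E$ is $\Phi=u\circ\ell$. For $\lambda\ge\mu$, let $\mathrm{MCF}(i,\ell,\lambda)$ be an $i$-flow $g\le\lambda u$ that minimizes $\ell\circ g$. It exists by the preceding paragraph, and finding it is one minimum-cost flow computation. Since $f_i^*\le f^*\le\lambda^*u$, we have

$$\ell\circ \mathrm{MCF}(i,\ell,\lambda)\le \ell\circ f_i^*\ \text{ whenever }\lambda\ge\lambda^*,\qquad\text{and}\qquad \sum_i\ell\circ f_i^*\le\lambda^*\,(u\circ\ell). \tag{3}$$

## 3 Algorithm Description

**Initialization.** Compute $\mu$, and put $\eta=\epsilon/10$ and $T=\lceil\eta^{-2}\ln(2km)\rceil$. Start with all $f_i=0$ and with $\ell(a)=\mu/(m\,u(a))$, so that $\Phi=\mu$.

**Rounds.** Perform $T$ rounds. A round consists of the following *step* for $i=1,\dots,k$ in turn.

1. Set $\lambda=\max(\mu,\Phi)$, where $\Phi$ is the current volume.
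2. Compute $g=\mathrm{MCF}(i,\ell,\lambda)$ and add $g/T$ to $f_i$.
3. Multiply each $\ell(a)$ by $1+\eta\,\dfrac{g(a)}{\lambda u(a)}$.

After its $k$ steps, the round ends by multiplying all lengths by $1-\eta$.

**Output.** Return $f_1,\dots,f_k$. Each $f_i$ is an average of $T$ $i$-flows, and hence is an $i$-flow.

## 4 Algorithm Analysis

The idea is that growth of the volume needs no control while $\Phi<\lambda^*$. Once $\Phi\ge\lambda^*$, the capacities admit the optimal flow, and the shrinking cancels any further growth.

**Lemma 4.1** *Before and after every round, $\Phi\le(1+\eta)\lambda^*$. Every step uses $\lambda\le\Lambda$, where $\Lambda=\frac{1+\eta}{1-\eta}\lambda^*$.*

*Proof.* Initially $\Phi=\mu\le\lambda^*$. Consider a round that starts with $\Phi\le(1+\eta)\lambda^*$. Let $\bar\ell$ and $\bar\Phi$ be the lengths and the volume just before the shrinking. Each step multiplies each length by a factor in $[1,1+\eta]$. So the steps that start with $\Phi<\lambda^*$, if there are any, come first, and after them we still have $\Phi\le(1+\eta)\lambda^*$.

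Each remaining step has $\lambda\ge\lambda^*$ and $\ell\le\bar\ell$. By (3), such a step for commodity $i$ raises the volume by

$$\frac{\eta}{\lambda}\,\ell\circ g\;\le\;\frac{\eta}{\lambda^*}\,\bar\ell\circ f_i^* .$$

These steps belong to distinct commodities, so by (3) together they add at most $\eta\bar\Phi$. Thus $\bar\Phi\le(1+\eta)\lambda^*+\eta\bar\Phi$, and the volume after shrinking is $(1-\eta)\bar\Phi\le(1+\eta)\lambda^*$. Also, every step of the round has $\lambda\le\max(\mu,\bar\Phi)\le\Lambda$. ■

**Theorem 4.2** *The algorithm finds an $\epsilon$-optimal flow with $k(T+1)$ minimum-cost flow computations. Consequently $O(k\epsilon^{-2}\log n)$ computations suffice, and so does the number in (1).*

*Proof.* Fix an arc $a$, and let $x=f(a)/u(a)$ for the output $f$. Over all steps, the ratios $g(a)/u(a)$ sum to $Tx$. We have $\lambda\le\Lambda$ in each step, and $1+\eta s\ge(1+\eta)^s$ for $0\le s\le1$. By Lemma 4.1 and (2), the final lengths therefore satisfy

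$$\frac\mu m\,(1-\eta)^T(1+\eta)^{Tx/\Lambda}\;\le\;u(a)\ell(a)\;\le\;\Phi\;\le\;2k\mu .$$

Taking logarithms and dividing by $T$ gives $\frac x\Lambda\ln(1+\eta)\le\eta^2-\ln(1-\eta)$. Now $\ln(1+\eta)\ge\frac\eta{1+\eta}$ and $-\ln(1-\eta)\le\frac\eta{1-\eta}$, so

$$x\;\le\;\frac{(1+\eta)^2}{1-\eta}\,\Lambda\;\le\;\frac{\lambda^*}{(1-\eta)^5}\;\le\;\frac{\lambda^*}{1-\epsilon/2}\;\le\;(1+\epsilon)\lambda^*.$$

The algorithm makes $k$ computations to find $\mu$ and $k$ in each round.

For the second claim, first merge commodities that have the same source and sink, and at the end split their flow in proportion to their demands. This preserves $\lambda^*$ and ensures $k\le n^2$. As $m\le n^2$, we get $T=O(\epsilon^{-2}\log n)$. ■

## 5 The Randomized Scaling Algorithm

We now prove (1) for the procedure of [3]. The tools are standard: the logarithm of the exponential potential (see [4, 11]) and the bound $\ln m$ on entropy. They take the place of the duality lemmas and the first relaxed optimality condition of [3].

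**Scales and epochs.** The algorithm starts from the scaled maximum flows of Section 2, whose congestion is at most $k\lambda^*$. It runs through *scales* $\delta=\frac16,\frac1{12},\frac1{24},\dots$, and the last scale is the first one with $6\delta\le\epsilon$. (These constants are left open in [3].) A scale is divided into *epochs*. An epoch begins by setting

$$\lambda_0=\lambda(f),\qquad \alpha=\frac{2(1+\delta)\ln(m/\delta)}{\delta\lambda_0},\qquad \sigma=\frac{\delta}{4\alpha\lambda_0}<1,$$

and lasts until $\lambda(f)\le\lambda_0/2$ or the scale ends.

**Iterations.** The current flow determines lengths $\ell(a)=e^{\alpha f(a)/u(a)}/u(a)$ and flows $g_i=\mathrm{MCF}(i,\ell,\lambda(f))$. Call $f$ *good* if $\sum_i\ell\circ g_i\ge(1-2\delta)\,\ell\circ f$. An iteration has two parts.

1. With probability $1/k$, compute all the $g_i$, and end the scale if $f$ is good.
2. Pick $i$ uniformly at random and compute $g_i$. Replace $f_i$ by $(1-\sigma)f_i+\sigma g_i$ if this lowers $\Phi$.

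The description in [3] assumes that a scale ends as soon as the flow is accurate enough, and suggests testing for this every $k$ iterations. We run the test at the same rate but at random times, a device we recall from the early literature [6, 7]. The proof below also applies if part 1 is omitted and a scale ends as soon as $\lambda(f)\le(1+6\delta)\lambda^*$.

Let $\Psi=\alpha^{-1}\ln\Phi$. Within an epoch, $\Psi$ never increases, is at least $\lambda(f)$, and starts at no more than $\lambda_0+\alpha^{-1}\ln m\le(1+\delta/2)\lambda_0$. In particular, every iteration starts with $\lambda_0/2<\lambda(f)\le2\lambda_0$.

**Lemma 5.1** *Suppose an iteration starts from $f$. If $f$ is good, then $\lambda(f)\le(1+6\delta)\lambda^*$. Otherwise the iteration lowers $\Psi$ by at least $\sigma\delta\lambda_0/(3k)$ in expectation.*

*Proof.* Put $\lambda=\lambda(f)$, $C=\ell\circ f/\Phi$ and $L=\sum_i\ell\circ g_i/\Phi$. The numbers $p(a)=u(a)\ell(a)/\Phi$ form a probability distribution, and $\ln p(a)=\alpha(f(a)/u(a)-\Psi)$. Hence

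$$\Psi-C=\frac1\alpha\sum_a p(a)\ln\frac1{p(a)}\le\frac{\ln m}\alpha\le\frac{\delta\lambda_0}2\le\delta\lambda,$$

and so $C\ge(1-\delta)\lambda\ge\lambda_0/3$.

If $f$ is good, (3) gives $\lambda^*\ge L\ge(1-2\delta)C\ge(1-3\delta)\lambda$. This proves the first claim, since $\delta\le\frac16$.

Suppose $f$ is not good. Rerouting commodity $i$ multiplies $\ell(a)$ by $e^{z(a)}$, where $z(a)=\alpha\sigma(g_i(a)-f_i(a))/u(a)$. Here $|z(a)|\le\alpha\sigma\lambda\le\delta/2$, so $e^{z(a)}\le1+z(a)+\frac\delta2|z(a)|$. Using $\ln y\le y-1$, we see that $\Psi$ changes by

$$\frac1\alpha\ln\sum_a p(a)e^{z(a)}\;\le\;\frac\sigma\Phi\left(\ell\circ(g_i-f_i)+\frac\delta2\,\ell\circ(g_i+f_i)\right).$$

A rejected rerouting only makes the change smaller. Average over $i$ and use $L<(1-2\delta)C$. The expected decrease is at least

$$\frac\sigma k\left(C-L-\frac\delta2(C+L)\right)\ge\frac{\sigma\delta C}k\ge\frac{\sigma\delta\lambda_0}{3k}.\qquad ■$$

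**Theorem 5.2** *The scaling algorithm above returns an $\epsilon$-optimal flow, and its expected number of minimum-cost flow computations is bounded by (1).*

*Proof.* By Lemma 5.1, scale $\delta$ ends with congestion at most $(1+6\delta)\lambda^*$. So the output is $\epsilon$-optimal.

Every epoch has $\lambda_0-\lambda^*\le12\delta\lambda_0$. This is trivial for $\delta=\frac16$, and otherwise follows from the guarantee of the previous scale. As $\Psi\ge\lambda^*$, the total decrease of $\Psi$ in an epoch is at most $13\delta\lambda_0$. Summing the conditional expected decreases from Lemma 5.1 shows that, in expectation, at most

$$39k/\sigma=O\!\left(k\delta^{-2}\log(m/\delta)\right)$$

iterations of the epoch start from a flow that is not good. An iteration that starts from a good flow ends the scale with probability $1/k$, so a scale has at most $k$ such iterations in expectation. Given the past, each iteration makes at most two computations in expectation.

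The first scale has at most $1+\log_2k$ epochs. Every later scale starts with congestion at most $2\lambda^*$, so it has at most two. The bounds for the later scales grow geometrically, and the last scale has $\delta>\epsilon/12$. Adding up, and using $m\le n^2$, gives (1). ■

## 6 Remarks

Multiplying all lengths by a constant does not change which flows are cheapest. The shrinking in Section 3 therefore acts only through the capacities. This lets one vector of lengths both guide the routing and track $\lambda^*$, so nothing has to be discarded when the estimate changes.

The term $\log k\log n$ in (1) pays for $\log k$ successive improvements of the estimate of $\lambda^*$. In Theorem 4.2, the initial uncertainty (2) costs only the factor $k$ inside $\ln(2km)$.

Both proofs use only that each commodity chooses from a convex set of nonnegative load vectors, over which the subroutine minimizes. They apply to undirected networks as well, with the load on an edge taken to be the sum of the flows in its two directions. We count subroutine calls, as [3] does, and make no claim about bit complexity.
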